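\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varpi}
\newcommand{\ol}{\overline}
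\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Attainable Price Impact in Equilibrium Price Formation\\ with a Major Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks which price impacts can be produced by the market-clearing model of Fujii and Takahashi, where one major firm trades against price-taking firms with quadratic costs. We set the terminal mark-to-market weight to zero. When the trading fee is constant and the major firm leaves at least one security untraded, we identify the norm closure of the impact costs of deterministic schedules, net of the fee term. It consists of the nonnegative compact quadratic forms that obey one inequality under liquidation at a uniform random time. The costs given by the decay kernels $t^{-\gamma}$, $0<\gamma<1$, belong to this set. So do those of suitable kernels of each H\"older exponent below one, whereas every nonconstant Lipschitz kernel, including the exponential one, is excluded. For a single security, a fixed constant fee and risk aversions free of aggregate noise, we also identify the closure, which is strictly smaller. Finally, if auxiliary securities are listed and one of their fees depends on time, every bounded, self-adjoint and coercive operator on the strategies adapted to the common noise is a strong limit of equilibrium impacts.
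\end{abstract}

\section{Introduction}
The theory of optimal execution starts from a postulated relation between trades and prices. Almgren \& Chriss~\cite{AC} combined a temporary and a permanent linear impact. In models of transient impact, the cost of a position $(x_t)$ contains a multiple of
\begin{equation}
K_G(x):=\int_0^1\!\!\int_0^1 G(|t-s|)\,\dot x_s\dot x_t\,ds\,dt ,
\label{eq-KG}
\end{equation}
where the decay kernel $G$ is exponential in Obizhaeva \& Wang~\cite{OW} and a power law in Bouchaud et al.~\cite{BGPW}. The usual test of such a postulate is the absence of price manipulation; see \cite{HS, Gatheral, ASS}. A different test is whether the postulated cost can arise when optimizing counterparties clear the market.

Mean field game theory supplies models in which this question can be posed. Market-clearing prices for large populations were constructed by Gomes \& Sa\'ude~\cite{GS}, Shrivats et al.~\cite{SFJ} and Fujii \& Takahashi~\cite{FT1, FT2}. In \cite{FT3}, the latter authors added a major agent who anticipates the effect of her orders on the clearing price. They proved existence and uniqueness of the equilibrium, for a finite population and in the mean field limit. Her price impact is given there implicitly by a system of forward-backward stochastic differential equations, and Remark~3.2 of \cite{FT3} points out that it is more involved than the linear impact familiar from the execution literature. Its possible shapes are not described. Later developments include cooperative populations~\cite{Fujii} and asymmetric information~\cite{CFFL}.

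Transient impact has been derived in several particular settings. The work closest to ours in this respect is Bank et al.~\cite{BEM}, where competitive dealers with quadratic inventory costs pass their positions to an outside market, and the impact is explicit in terms of hyperbolic functions. Cordoni \& Lillo~\cite{CL} obtain an implied transient impact from a Nash game, and Jusselin \& Rosenbaum~\cite{JR} obtain power laws from Hawkes order flows and a no-arbitrage condition. We ask for the whole range of impacts as the population varies. This is the question that Sonnenschein, Mantel and Debreu~\cite{Sonnenschein, Mantel, Debreu} answered for excess demand functions. It also resembles the closure problems of Camar-Eddine \& Seppecher~\cite{CS1, CS2} for composite media, where a maximum principle constrains scalar energies but not vector ones. We know of no earlier answer for price impact.

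In the current paper, we give exact answers in three regimes of the model of \cite{FT3}, with its terminal mark-to-market weight $\delta$ set to zero. The major agent trades $m$ of the $n$ listed securities. The impact cost of a deterministic schedule $x$ is the fee term $\int_0^1\la \dot x_t,\Lambda\dot x_t\ra dt$ plus a quadratic form $K(x)$, which we call the impact form.

Suppose first that the fee matrix $\Lambda$ is constant. We show that every impact form satisfies
\begin{equation}
K\Bigl(t\mapsto\int_t^1x^u_t\,du\Bigr)\leq\int_0^1K(x^u)\,du
\label{eq-intro}
\end{equation}
for every square-integrable family of schedules $(x^u)_{u\in[0,1]}$, whatever the population and the noise. Our main construction shows that, when $n>m$, there is no further restriction: every nonnegative compact form satisfying \eqref{eq-intro} is a norm limit of impact forms of finite deterministic markets with $m+1$ securities. The criterion separates the standard kernels. The power laws $t^{-\gamma}$, $0<\gamma<1$, pass it. Every nonconstant Lipschitz kernel fails it. This threshold is sharp on the H\"older scale, since $g-t^\kappa$ passes for each $0<\kappa<1$ and all large $g$.

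The second regime has one security, a fixed constant fee, and risk aversions that carry no aggregate noise. Here the closure is described by two sign conditions. They force the cheapest buying program to have a nonnegative and nondecreasing speed, and they exclude every nonconstant nonincreasing kernel. With a second, untraded security, the cheapest program can be arbitrarily close to any prescribed one. In the third regime there are $2m+1$ securities and one fee depends on time. Then even \eqref{eq-intro} disappears, and every bounded, self-adjoint and coercive operator on the strategies adapted to the common noise is a strong limit of equilibrium impacts. Thus, under the assumptions of \cite{FT3}, no further property of the impact that is stable under strong limits can be proved.

One step of the main construction is borrowed from operator theory. Sobolev spaces on an interval have the Pick property (Agler~\cite{Agler}, Quiggin~\cite{Quiggin}), and the link between contractive multipliers and division by a complete Pick kernel is standard; see \cite{AM, AHMR, CHS}. We use this idea for the kernel $s\wedge t$ and prove what we need directly. For one security, we use the contraction argument from the theory of Dirichlet forms~\cite{FOT} and the decomposition of a network flow into paths.

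The remaining sections are arranged as follows. Section~2 fixes the notations, and Section~3 derives a variational formula for the impact. Sections~4, 5 and 6 treat the three regimes in the above order. An inequality for fractional integrals is proved in the Appendix.

\section{Notations}
The time horizon is normalized to $[0,1]$. As in \cite{FT3}, the probability space is a product. One factor carries the common Brownian motion $W^0$ with its augmented filtration $\ol{\mathbb F}^0$. The $i$th of the other factors carries the initial position $\xi^i$ of the $i$th minor agent and an independent Brownian motion $W^i$. The augmented filtration generated by all of these is $\mathbb F=(\cF_t)$. The letter $C$ denotes a constant whose value may vary. We also use the following notation.

\smallskip\noindent
$\bullet$ $\mathbb H^2(\mathbb G;\R^n)$ is the Hilbert space of square-integrable $\mathbb G$-progressively measurable processes. Its inner product and norm, like those of other $L^2$ spaces, are written $(\cdot,\cdot)$ and $\|\cdot\|_2$. The Euclidean inner product is $\la\cdot,\cdot\ra$, and $b\otimes b$ is the operator $p\mapsto(b,p)b$.\\
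$\bullet$ $\cH_m$ is the space of absolutely continuous $x:[0,1]\to\R^m$ with $x_0=0$ and $\|x\|:=\|\dot x\|_2<\infty$. Its elements are called \emph{schedules}. A schedule with $x_1=0$ is a \emph{round trip}.\\
$\bullet$ A \emph{form} is a function $K(x)=(\dot x,\sK\dot x)$ on $\cH_m$, where $\sK$ is a bounded self-adjoint operator on $L^2(0,1;\R^m)$. We write $K(x,y)=(\dot x,\sK\dot y)$ and $\|K\|=\sup_{\|x\|\leq1}|K(x)|$. The form is \emph{compact} if $\sK$ is compact, in which case it is weakly continuous on bounded sets.\\
$\bullet$ $\m$ is the average over the minor agents. It is $\m(v)=\frac1N\sum_{i=1}^Nv^i$ in a finite market. In the mean field market there is one representative agent, and $\m$ integrates out $(\xi^1,W^1)$.

\section{Price impact of the major agent}
\subsection{Problem description}
We recall the model of \cite{FT3}. The $i$th minor agent chooses a trading speed $\alpha^i\in\mathbb H^2(\mathbb F;\R^n)$. His position follows
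\[
d\cX^i_t=(\alpha^i_t+l_i(t))dt+\sigma^0_i(t)dW^0_t+\sigma_i(t)dW^i_t,\qquad \cX_0^i=\xi^i .
\]
Taking the price process $\vp$ as given, he minimizes
\[
\E\Bigl[\int_0^1\Bigl(\la\vp_t,\alpha^i_t\ra+\frac12\la\alpha^i_t,\Lambda_t\alpha^i_t\ra+\ol f_i(t,\cX^i_t)\Bigr)dt-\delta\la\vp_1,\cX^i_1\ra+\ol g_i(\cX^i_1)\Bigr].
\]
His coefficients are measurable functions of time, of a common factor $c^0_t$ adapted to $\ol{\mathbb F}^0$, and of an idiosyncratic factor $c^i_t$ driven by $(\xi^i,W^i)$. We omit the factors from the notation. The next conditions are in force throughout. They are those of Assumption (Minor-A) in \cite{FT3}, together with $\delta=0$.

\begin{assumption}{\rm (Market)}\\
{\rm (i)} The fee $\Lambda$ is $\ol{\mathbb F}^0$-progressively measurable, symmetric, bounded and uniformly positive definite.\\
{\rm (ii)} $\partial_x\ol f_i(t,x)=c^f_i(t)x+h^f_i(t)$ and $\partial_x\ol g_i(x)=c^g_ix+h^g_i$, where the risk aversions $c^f_i$ and $c^g_i$ are symmetric, bounded and uniformly positive definite.\\
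{\rm (iii)} The data $\xi^i,l_i,\sigma^0_i,\sigma_i,h^f_i,h^g_i$ are square integrable, the costs $\ol f_i(\cdot,0)$ and $\ol g_i(0)$ are integrable, and $\delta=0$.
\end{assumption}

The bounds and the number of agents may change from one market to another. Let $\beta$ be the trading speed of the major agent per minor agent, which is $\beta/N$ in the finite market of \cite{FT3}. A price clears the market if the optimal speeds satisfy $\m(\widehat\alpha)+\beta=0$.

We treat both population sizes at once. In a finite market, let $\mathbb A:=\mathbb H^2(\mathbb F;\R^n)^N$ and $\mathbb B:=\mathbb H^2(\mathbb F;\R^n)$. In the mean field market, let $\mathbb A:=\mathbb H^2(\mathbb F;\R^n)$ and $\mathbb B:=\mathbb H^2(\ol{\mathbb F}^0;\R^n)$. Prices and strategies of the major agent belong to $\mathbb B$. We give $\mathbb A$ the inner product $\E\,\m\int_0^1\la\alpha_t,\alpha'_t\ra dt$. Then $\mathbb B$ is the subspace of profiles common to all agents, and $\m$ is the orthogonal projection onto it.

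\subsection{Deriving the impact form}
An \emph{allocation} is a process $X=\int_0^\cdot\dot X_tdt$ with $\dot X\in\mathbb A$. We put
\[
\Gamma(X):=\E\,\m\Bigl[\int_0^1\la X_t,c^f(t)X_t\ra dt+\la X_1,c^gX_1\ra\Bigr],\qquad Q(X):=(\dot X,\Lambda\dot X)+\Gamma(X).
\]
Then $Q(X)=(\dot X,S\dot X)$, where $S$ is the bounded, self-adjoint and coercive operator on $\mathbb A$ given by
\begin{equation}
(S\dot X)^i_t=\Lambda_t\dot X^i_t+\E\Bigl[c^g_iX^i_1+\int_t^1c^f_i(s)X^i_sds\,\Big|\,\cF_t\Bigr].
\label{eq-S}
\end{equation}

\begin{proposition}\label{prop-impact}
For each $\beta\in\mathbb B$ there is a unique clearing price. It equals $\vp(0)+\cI\beta$, where $\cI$ is the inverse of $\m S^{-1}$ on $\mathbb B$. With $x=\int_0^\cdot\beta_tdt$, we have $(\beta,\cI\beta)=(\beta,\Lambda\beta)+K(x)$, where
\begin{equation}
K(x):=\min\bigl\{(\dot z,\Lambda\dot z)+\Gamma(x+z)\,:\,z\text{ is an allocation and }\m(z)=0\bigr\}.
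\label{eq-primal}
\end{equation}
For $p\in\mathbb B$, we have
\begin{equation}
(p,\cI^{-1}p)=\max_X\bigl\{2(p,\dot X)-Q(X)\bigr\},
\label{eq-dual}
\end{equation}
and the unique maximizer satisfies $S\dot X=p$ and $\m(\dot X)=\cI^{-1}p$.
\end{proposition}
\begin{proof}
Up to terms free of $\alpha$, the average cost of the minor agents is $\frac12(\alpha,S\alpha)+(\vp+h,\alpha)$ for some $h\in\mathbb A$ independent of $\vp$. It is minimal exactly when every agent is optimal. Hence $\widehat\alpha=-S^{-1}(\vp+h)$, and clearing reads $\m S^{-1}\vp=\beta-\m S^{-1}h$. Since $\m S^{-1}$ is bounded, self-adjoint and coercive on $\mathbb B$, the first claims follow.

The allocation with $\dot X=S^{-1}\cI\beta$ satisfies $\m(\dot X)=\beta$, and $S\dot X$ is orthogonal to $\ker\m$. It therefore minimizes $Q$ under $\m(X)=x$, with value $(\beta,\cI\beta)$. Write $X=x+z$. The cross term $(\beta,\Lambda\dot z)$ vanishes because $\Lambda\beta\in\mathbb B$, which gives \eqref{eq-primal}. Completing the square gives \eqref{eq-dual}.
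\end{proof}

By uniqueness, this is the price constructed in \cite{FT3}. We call $\cI$ the \emph{impact operator}. For $m\leq n$, we regard a schedule in $\cH_m$ as a position in the first $m$ securities, the others being untraded by the major agent. The restriction of \eqref{eq-primal} to $\cH_m$ is the \emph{impact form} of the market. Taking $z=0$ gives $0\leq K(x)\leq C\sup_t|x_t|^2$. Weakly convergent sequences in $\cH_m$ converge uniformly, so impact forms are compact.

\begin{remark}[on redundant noise]\label{rem-noise}
Suppose that $(\Lambda,c^f,c^g)$ do not depend on some of the independent sources $W^0,\xi^i,W^i$. Integrating these out commutes with $S$ and $\m$. If $\beta$ and $p$ do not depend on them either, then neither do $\cI\beta$, $\cI^{-1}p$ and the above optimizers. In particular, the finite markets constructed below have mean field versions with the same impact: take $\xi^1$ uniform on $N$ points and let $c^1_t=\xi^1$ select the type of the agent.
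\end{remark}

\begin{remark}[on approximation]
The cost of the major agent in \cite{FT3} is proportional to $(\beta,\cI\beta)+\Phi(\beta)$, where $\Phi$ is convex and differentiable. Let $\beta$ and $\beta'$ be the minimizers over a closed subspace for two operators $\cI,\cI'\geq\lambda I$ and the same $\Phi$. Subtracting the first-order conditions gives $(\cI'\beta'-\cI\beta,\beta'-\beta)\leq0$, and hence $\lambda\|\beta'-\beta\|_2\leq\|(\cI'-\cI)\beta\|_2$. Thus the approximations constructed below also approximate her optimal strategy.
\end{remark}

It is convenient to allow holding costs that are charged at isolated dates.

\begin{lemma}\label{lem-dates}
Let $\Lambda=I$, let $t_1,\dots,t_k\in(0,1]$, and let $c^i_j$, for $i\leq N$ and $j\leq k$, be positive semidefinite matrices. Define $K$ by \eqref{eq-primal}, with deterministic allocations and
$\Gamma(X)=\m\sum_j\la X_{t_j},c_jX_{t_j}\ra$.
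Then $K$ is a norm limit of impact forms of finite markets with deterministic coefficients and $\Lambda=I$.
\end{lemma}
\begin{proof}
For small $\eta>0$, take $c^f_i(t)=\eta I+\eta^{-1}\sum_j\one_{(t_j-\eta,t_j]}(t)c^i_j$ and $c^g_i=\eta I$. Since $|X^i_t-X^i_s|\leq|t-s|^{1/2}\|X^i\|$, the resulting $Q_\eta$ satisfies
\[
|Q_\eta(X)-Q(X)|\leq C\sqrt\eta\,\|\dot X\|_2^2\leq C\sqrt\eta\,Q(X).
\]
Minimizing under $\m(X)=x$ gives $|K_\eta(x)-K(x)|\leq C\sqrt\eta\,(\|x\|^2+K(x))$.
\end{proof}

\section{Markets with a constant trading fee}
\begin{definition}
A form on $\cH_m$ is \emph{attainable with $n$ securities} if it is a norm limit of impact forms of finite or mean field markets, each with $n$ securities and a constant fee matrix.
\end{definition}

\subsection{An inequality satisfied by every market}
For a family of schedules $\mathbf x=(x^u)\in L^2(0,1;\cH_m)$, define
\[
(\cL\mathbf x)_t:=\int_0^1\one_{\{t<u\}}\,x^u_t\,du .
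\]
This is the mean position of a trader who draws $u$ uniformly, follows $x^u$ until time $u$, and then closes the position at once. We say that a form $K$ satisfies the \emph{liquidation inequality} if
\begin{equation}
K(\cL\mathbf x)\leq\int_0^1K(x^u)\,du\qquad\text{for all }\mathbf x\in L^2(0,1;\cH_m).
\label{eq-L}
\end{equation}

\begin{lemma}\label{lem-hardy}
The path $y=\cL\mathbf x$ is a round trip in $\cH_m$, and $\|y\|^2\leq\int_0^1\|x^u\|^2du$.
\end{lemma}
\begin{proof}
Put $a(u,s)=\dot x^u_s$ for $s<u$, and extend $a$ antisymmetrically to the unit square. Its integral over $[0,t]^2$ vanishes, so $\int_0^t\int_0^1a(u,s)\,du\,ds=y_t$. Hence $\dot y_s=\int_0^1a(u,s)du$ is square integrable, $y_1=0$, and
\[
\|y\|^2=\iint_{s<u}\la a(u,s),\dot y_s-\dot y_u\ra\,ds\,du .
\]
Since $\iint_{s<u}|\dot y_s-\dot y_u|^2=\|y\|^2-|y_1|^2=\|y\|^2$, the Cauchy--Schwarz inequality gives the claim.
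\end{proof}

\begin{theorem}\label{th-necessary}
Let $n\geq m$. Every form on $\cH_m$ that is attainable with $n$ securities is nonnegative, compact and satisfies \eqref{eq-L}.
\end{theorem}
\begin{proof}
The three properties pass to norm limits, so it suffices to prove \eqref{eq-L} for an impact form. By Lemma~\ref{lem-hardy} and density, we may assume that $u\mapsto x^u$ is a step function. Let $z^u$ be the minimizer in \eqref{eq-primal} for $x^u$, and put $z_t:=\int_t^1z^u_tdu$. This process is adapted, and $\m(z)=0$. As $\Lambda$ is constant, Lemma~\ref{lem-hardy} applies pathwise to $\Lambda^{1/2}z^u$ for each agent. It gives
\[
(\dot z,\Lambda\dot z)\leq\int_0^1(\dot z^u,\Lambda\dot z^u)\,du .
\]
Moreover, $(\cL\mathbf x+z)_t=\int_0^1\one_{\{t<u\}}(x^u_t+z^u_t)du$. Jensen's inequality at each time yields $\Gamma(\cL\mathbf x+z)\leq\int_0^1\Gamma(x^u+z^u)du$. Add the two estimates and use $z$ as a competitor in \eqref{eq-primal}.
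\end{proof}

\begin{example}
The form $K(x)=(x_1-x_{1/2})^2$ describes a permanent impact that applies only to afternoon trades. It is nonnegative and has rank one. Take $x^u_t=x_t:=\min(2t,1)$ for all $u$, so that $\cL\mathbf x=(1-t)x$. Then $K(x)=0$, $K(\cL\mathbf x)=1/4$ and $\|\cL\mathbf x\|^2\leq\|x\|^2=2$. Hence $\|K-K'\|\geq1/16$ for the impact form $K'$ of every market with a constant fee.
\end{example}

\subsection{Construction with one additional security}
We now prove the converse, which is the main result of the paper.

\begin{theorem}\label{th-sufficient}
Let $K$ be a nonnegative compact form on $\cH_m$ satisfying \eqref{eq-L}, and let $\lambda>0$. Then $K$ is a norm limit of impact forms of finite markets with $m+1$ securities, deterministic coefficients and $\Lambda=\lambda I$. Consequently, for every $n>m$, a form on $\cH_m$ is attainable with $n$ securities if and only if it is nonnegative, compact and satisfies \eqref{eq-L}.
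\end{theorem}
\begin{proof}
Multiplying $(\Lambda,c^f,c^g)$ by a positive constant multiplies the impact form by that constant, so we may take $\lambda=1$. Further securities can be added block-diagonally without changing the impact form. The last assertion therefore follows from the first one and Theorem~\ref{th-necessary}.

Call a form \emph{elementary} if it can be written as
\begin{equation}
x\mapsto\la\ell(x),R^{-1}\ell(x)\ra,\qquad \ell_j(x)=\la\theta_j,x_{t_j}\ra,\qquad R_{jl}=(t_j\wedge t_l)V_{jl},\quad 1\leq j,l\leq k.
\label{eq-elementary}
\end{equation}
Here the dates $t_j\in(0,1]$ are distinct, $\theta_j\in\R^m$, the matrix $V$ is positive semidefinite, and $R$ is invertible.

\medskip\noindent
{\bf First step}: $K$ is a norm limit of elementary forms.

Fix $\eta>0$ and put $F:=K+\eta\|\cdot\|^2$. This defines an equivalent inner product on $\cH_m$. By \eqref{eq-L} and Lemma~\ref{lem-hardy}, $\cL$ is a contraction for this inner product. Choose distinct dates $t_1,t_2,\dots$ in $(0,1]$ and coordinate vectors $\theta_1,\theta_2,\dots$ so that each coordinate vector is used on a dense set of dates. Define $r_j\in\cH_m$ by $F(r_j,x)=\ell_j(x)$ for all $x$. The $r_j$ are linearly independent, and their span is dense. In particular $R:=(F(r_j,r_l))_{j,l\leq k}$ is invertible.

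We have $F(r_j,\cL\mathbf x)=\int_0^1\one_{\{t_j<u\}}F(r_j,x^u)du$. Thus the adjoint of $\cL$ maps $r_j$ to the family $(\one_{\{t_j<u\}}r_j)_u$. It is also a contraction, so for all $a\in\R^k$,
\[
\sum_{j,l}a_ja_l\,(1-t_j\vee t_l)R_{jl}\leq\sum_{j,l}a_ja_lR_{jl}.
\]
Hence $((t_j\vee t_l)R_{jl})$ is positive semidefinite, and so is
\[
V_{jl}:=\frac{R_{jl}}{t_j\wedge t_l}=\frac{(t_j\vee t_l)R_{jl}}{t_jt_l}.
\]
The form $F_k(x):=\la\ell(x),R^{-1}\ell(x)\ra$ is therefore elementary. It is the value of $F$ at the $F$-orthogonal projection of $x$ onto the span of $r_1,\dots,r_k$, so $F_k\uparrow F$ pointwise. On the unit ball we have $F_k-K\leq\eta$. The functions $(K-F_k)^+$ are weakly continuous on this weakly compact ball and decrease to zero. By Dini's theorem they converge uniformly. Thus $\|F_k-K\|\leq\eta$ for large $k$.

\medskip\noindent
{\bf Second step}: every elementary form is a norm limit of impact forms.

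Let $K$ now be given by \eqref{eq-elementary}, and take $N=k+1$ agents. The space $E:=\{v\in\R^N:\m(v)=0\}$, with inner product $\m(vv')$, has dimension $k$. So there are $v_1,\dots,v_k\in E$ with $\m(v_jv_l)=V_{jl}$. Consider the $E$-valued paths $\zeta$ starting from zero, with squared norm $\m\int_0^1\dot\zeta_t^2dt$. The functional $\zeta\mapsto\m(v_j\zeta_{t_j})$ is represented by $t\mapsto(t\wedge t_j)v_j$, and these representatives have Gram matrix $R$. Therefore
\begin{equation}
K(x)=\min\Bigl\{\m\int_0^1\dot\zeta_t^2dt\,:\,\m(v_j\zeta_{t_j})=\ell_j(x)\text{ for all }j\leq k\Bigr\}.
\label{eq-constrained}
\end{equation}
We shall enforce these constraints through the clearing of the last security. Let $e_1$ be the first coordinate vector of $\R^m$. For $\ep>0$, put
\[
b^i_j:=\bigl(\theta_j-v^i_je_1,\ \ep^{-1}\bigr)\in\R^{m+1},\qquad
\Gamma_\ep(X):=\ep^{-1}\sum_{j=1}^k\m\bigl(\la b_j,X_{t_j}\ra^2\bigr),
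\]
and let $K_\ep$ be the corresponding form in Lemma~\ref{lem-dates}.

Let $X=x+z$ with $\m(z)=0$, and let $\zeta$ be the first coordinate of $z$. Both $v_j$ and the last coordinate of $X$ have mean zero. Hence
\begin{equation}
\m\la b_j,X_{t_j}\ra=\ell_j(x)-\m(v_j\zeta_{t_j}).
\label{eq-mean}
\end{equation}
Drop the fees on the other coordinates and apply Jensen's inequality. This gives
\[
K_\ep(x)\geq\min_\zeta\Bigl\{\m\int_0^1\dot\zeta_t^2dt+\ep^{-1}\sum_j\bigl(\ell_j(x)-\m(v_j\zeta_{t_j})\bigr)^2\Bigr\}=\la\ell(x),(R+\ep I)^{-1}\ell(x)\ra .
\]
For an upper bound, let $\zeta$ attain \eqref{eq-constrained}, and put $d^i_j:=\la\theta_j-v^i_je_1,\,x_{t_j}+\zeta^i_{t_j}e_1\ra$. Then $|d^i_j|\leq C\|x\|$, and $\m(d_j)=0$ by \eqref{eq-mean}. Let the first $m$ coordinates of $z^i$ be $\zeta^ie_1$. Let its last coordinate interpolate linearly the value $0$ at time $0$ and the values $-\ep d^i_j$ at the dates $t_j$, and stay constant after the latest date. Then $\m(z)=0$ and $\Gamma_\ep(x+z)=0$, so
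\[
K_\ep(x)\leq K(x)+C\ep^2\|x\|^2 .
\]
The two bounds show that $\|K_\ep-K\|\to0$ as $\ep\to0$. Lemma~\ref{lem-dates} completes the proof.
\end{proof}

For $m=1$ and $\Lambda=I$, the \emph{cheapest buying program} is the minimizer of the impact cost $\|x\|^2+K(x)$ over $x\in\cH_1$ with $x_1=1$. Its speed is
\begin{equation}
\dot x=\frac{D1}{(1,D1)},\qquad D:=(I+\sK)^{-1},
\label{eq-cheapest}
\end{equation}
where $1$ denotes the constant function. The next corollary shows that this program can contain arbitrarily large sales. This is transaction-triggered price manipulation in the sense of \cite{ASS}.

\begin{corollary}\label{cor-any}
The cheapest buying programs for the first security, in finite deterministic markets with two securities and $\Lambda=I$, are dense in $\{x\in\cH_1:x_1=1\}$.
\end{corollary}
\begin{proof}
Fix $x^*$ in this set. In \eqref{eq-elementary}, take $t_j=j/k$, $\theta_j=1$ and $V_{jl}=w_jw_l+\one_{\{j=l<k\}}$, where $w_j=x^*_{t_j}/t_j$. Since $w_k=1$, the matrix $V$ is positive definite, and so is $R$ by the Schur product theorem. Under $\ell_k=1$, the minimizer of $\la\ell,R^{-1}\ell\ra$ is $\ell_j=R_{jk}/R_{kk}=x^*_{t_j}$.

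The cheapest program for the elementary form $M\la\ell(x),R^{-1}\ell(x)\ra$ is linear between the dates. As $M\to\infty$, it therefore converges to the piecewise linear interpolation of $x^*$. The latter tends to $x^*$ in $\cH_1$ as $k\to\infty$. Finally, \eqref{eq-cheapest} is continuous in $K$, so we may apply the second step above.
\end{proof}

\subsection{Decay kernels}
We apply the criterion to the forms \eqref{eq-KG} on $\cH_1$. They are compact for $G\in L^1(0,1)$, since $\|K_G\|\leq2\|G\|_{L^1}$ and continuous kernels give compact forms. The comparison with transient impact models concerns cost functionals. The price paths differ, because the minor agents know the schedule in advance.

\begin{theorem}\label{th-kernels}
{\rm (i)} If $G$ is Lipschitz on $[0,1]$ and not constant, then $K_G$ is at a positive distance from the set of all impact forms of markets with a constant fee, whatever the numbers of securities and agents.\\
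{\rm (ii)} If $G(t)=t^{-\gamma}$ with $0<\gamma<1$, then $K_G$ is attainable with two securities.\\
{\rm (iii)} If $G(t)=g-t^\kappa$ with $0<\kappa<1$, then $K_G$ is attainable with two securities for all sufficiently large $g$.
\end{theorem}
\begin{proof}
Write $P_x(t):=\int_0^1G(|t-s|)\dot x_sds$, so that $K_G(y,x)=\int_0^1\dot y_tP_x(t)dt$.

\smallskip\noindent
(i) The forms satisfying \eqref{eq-L} make up a closed set. By Theorem~\ref{th-necessary}, it suffices to show that \eqref{eq-L} for $K=K_G$ forces $G$ to be constant. Taking $x^u$ independent of $u$, we see that the symmetric bilinear form
\[
B(y,x):=K(y,x)-K\bigl((1-t)y,(1-t)x\bigr)=K(y,tx)+K\bigl(ty,(1-t)x\bigr)
\]
is positive semidefinite. The derivative $P_x'(t)=\int_0^1{\rm sgn}(t-s)G'(|t-s|)\dot x_sds$ is continuous, being the convolution of a bounded and an integrable function. For a round trip $y$, we have
\begin{equation}
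K(y,x)=-\int_0^1y_tP'_x(t)dt,\qquad |K(y,x)|\leq{\rm Lip}(G)\,\|y\|_{L^1}\|\dot x\|_{L^1}.
\label{eq-lip}
\end{equation}
Fix a nonnegative $\psi\in C_c^\infty(1,2)$ with integral one, and put $y^L_t:=(Lt)^{-1}\psi(-L^{-1}\log t)$. This is a probability density supported in $[e^{-2L},e^{-L}]$, and the total variation of $ty^L$ is $\|\psi'\|_{L^1}/L$. As $L\to\infty$, \eqref{eq-lip} gives
\[
B(y^L,y^L)=K\bigl((2-t)y^L,ty^L\bigr)\to0,\qquad
B(y^L,x)\to-P'_{tx}(0)=\int_0^1G'(s)\frac{d}{ds}(sx_s)\,ds
\]
for every $x\in\cH_1$. By the Cauchy--Schwarz inequality for $B$, the last integral vanishes. Taking $x_s=s^{-1}\int_0^s\varphi$ with an arbitrary $\varphi\in C_c^\infty(0,1)$, we obtain $G'=0$ almost everywhere.

\smallskip
For the other two parts we use the space $\cG$ of the Appendix, with a parameter $a\in(0,1)$. We extend each schedule by the constant $x_1$ after time $1$. By Lemma~\ref{lem-fourier}, $\|x\|_\cG^2$ is a fixed positive multiple of
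\[
N_a(x):=\int_\R|\omega|^{-2a}\Bigl|\int_0^1e^{-\mathrm i\omega t}\dot x_tdt\Bigr|^2d\omega
\]
whenever this integral is finite. By Theorem~\ref{th-sufficient}, we only have to check that $K_G$ is nonnegative and satisfies \eqref{eq-L}.

\smallskip\noindent
(ii) Take $a=(1-\gamma)/2$. The Fourier transform of $|t|^{-\gamma}$ is a positive multiple of $|\omega|^{-2a}$. Hence $K_G(x)=c\|x\|^2_\cG$ on $\cH_1$ for some $c>0$, and \eqref{eq-L} follows from Lemma~\ref{lem-fractional} with $F=0$.

\smallskip\noindent
(iii) Take $a=(1+\kappa)/2$. The function $|t|^\kappa$ is a positive multiple of $\int_\R(1-\cos\omega t)|\omega|^{-2a}d\omega$. Thus there is $c>0$, independent of $g$, such that $K:=K_G/c$ satisfies $K(y)=\|y\|_\cG^2$ for every round trip $y$.

Fix $\chi\in\cH_1$ with $\dot\chi\in C_c^\infty(0,1)$ and $\chi_1=1$. The function $P_\chi$ extends smoothly to $\R$, and $P_\chi'$ does not depend on $g$. Choose $f\in C_c^\infty(\R)$ equal to $-P'_\chi/c$ on $[0,1]$, and put
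\[
\phi_s:=\int_0^\infty v^{-a}f(s+v)dv,\qquad r_t:=(\sT\phi)_t=t^{1-a}\int_0^1(1-v)^{-a}\phi_{tv}\,dv .
\]
On $[0,\infty)$, the function $\phi=\sT^*f$ is smooth and has bounded support. So $r\in\cG$, and $t^{a-1}(\chi_t-r_t)$ is smooth on $[0,1]$. For a round trip $y$ we have $K(y,\chi)=\int_0^\infty fy\,dt=(y,r)_\cG$. Decompose a schedule as $x=y+x_1\chi$. Then
\begin{equation}
K(x)=\|y+x_1r\|_\cG^2+(g/c-C_1)\,x_1^2 ,
\label{eq-split}
\end{equation}
where the real constant $C_1$ does not depend on $g$. For a family $x^u=y^u+x^u_1\chi$, we can write
\[
\cL\mathbf x=\cL\bigl((y^u+x^u_1r)_u\bigr)+t^{1-a}F,\qquad F_t:=t^{a-1}(\chi_t-r_t)\int_t^1x^u_1du .
\]
Here $F_1=0$ and $\|\dot F\|_2^2\leq C_2\int_0^1(x^u_1)^2du$, with $C_2$ independent of $g$. Since $\cL\mathbf x$ is a round trip, Lemma~\ref{lem-fractional} gives
\[
K(\cL\mathbf x)=\|\cL\mathbf x\|^2_\cG\leq\int_0^1\bigl(\|y^u+x_1^ur\|_\cG^2+C_aC_2(x^u_1)^2\bigr)du .
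\]
By \eqref{eq-split}, $K$ is nonnegative and satisfies \eqref{eq-L} as soon as $g/c\geq C_1+C_aC_2$.
\end{proof}

\begin{remark}[on exponential decay]
The obstruction in (i) is located at the opening time. It rules out a nonconstant Lipschitz kernel that depends only on $|t-s|$ over the whole session. It does not rule out exponential relaxation accompanied by boundary terms, of the kind found in \cite{BEM}.
\end{remark}

\section{Markets with a single security}
The additional security in Theorem~\ref{th-sufficient} cannot be removed. To see this, we determine the closure in the following class. Any other fixed constant fee reduces to it by scaling.

\begin{assumption}{\rm (Single)}
We have $n=1$ and $\Lambda=1$. The market is either finite with deterministic risk aversions, or a mean field market whose risk aversions depend only on time and the idiosyncratic noise.
\end{assumption}

For a finite set $Z\subset(0,1]$, possibly empty, let $P_Z$ be the orthogonal projection of $L^2(0,1)$ onto the span of $\{\one_{[0,t]}:t\in Z\}$. Then $I-P_Z$ is the response to prices of a risk-neutral agent who must hold no position at the dates in $Z$. The next theorem says that populations of such agents exhaust the class.

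\begin{theorem}\label{th-single}
Let $K$ be a nonnegative compact form on $\cH_1$, and put $D:=(I+\sK)^{-1}$ and $J:=I-D$. The following are equivalent.\\
{\rm (i)} $K$ is a norm limit of impact forms of markets satisfying Assumption (Single).\\
{\rm (ii)} The function $D1$ is nonnegative and nondecreasing, up to a null set. Moreover, $(\dot v,J\dot w)\leq0$ for all nonnegative $v,w\in H^1(0,1)$ with $vw=0$.\\
{\rm (iii)} $J$ lies in the norm-closed convex hull of the projections $P_Z$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Both conditions pass to norm limits, so let $K$ be an impact form. By Remark~\ref{rem-noise}, $\cI$ and $\cI^{-1}$ preserve deterministic functions, and $D$ is the restriction of $\cI^{-1}$ to them. For $w\in H^1(0,1)$, formula \eqref{eq-dual} gives
\[
q(w):=(\dot w,J\dot w)=\min_X\bigl\{\|\dot w-\dot X\|_2^2+\Gamma(X)\bigr\}.
\]
Given an allocation $X$, the process $\widetilde X:=|w|-|w-X|$ is also an allocation. It satisfies $|\widetilde X|\leq|X|$, and the derivative of $|w|-\widetilde X$ has modulus $|\dot w-\dot X|$ almost everywhere. Hence $q(|w|)\leq q(w)$. For $v,w$ as in (ii), this gives $q(v+w)\leq q(v-w)$, which is the second condition.

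Next, let $X$ be the maximizer in \eqref{eq-dual} for $p=1$. Replacing $X$ by $|X|$ does not decrease $2\E\,\m(X_1)-Q(X)$. By uniqueness, $X\geq0$. Averaging the equation $S\dot X=1$ and using \eqref{eq-S}, we get
\[
(D1)_t=\E\,\m(\dot X_t)=1-\E\,\m\Bigl[c^gX_1+\int_t^1c^f(s)X_sds\Bigr].
\]
This function is continuous and nondecreasing. Its integral over $[0,t]$ is $\E\,\m(X_t)\geq0$ for every $t$, so it is nonnegative.

\smallskip\noindent
(ii)$\Rightarrow$(iii). Fix $k$. Put $\phi_s:=\sqrt k\,\one_{((s-1)/k,s/k]}$ for $1\leq s\leq k$, and $\phi_0=\phi_{k+1}:=0$. For $1\leq a\leq b\leq k$, define
\[
\nu_{ab}:=\bigl(\phi_a-\phi_{a-1},\,J(\phi_b-\phi_{b+1})\bigr).
\]
For $0\leq s\leq k$, the function $\phi_s-\phi_{s+1}$ is the derivative on $[0,1]$ of a nonnegative hat function centered at $s/k$. If $a<b$, the hats at $(a-1)/k$ and $b/k$ have product zero, so $\nu_{ab}\geq0$. On the diagonal we have $|\nu_{aa}|\leq\ep_k:=4\max_s\|J\phi_s\|_2$. Since $J$ is compact, $\ep_k\to0$. Telescoping gives
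\[
(\phi_s,J\phi_t)=\sum_{a\leq s}\sum_{b\geq t}\nu_{ab},\qquad 1\leq s\leq t\leq k .
\]
Let $\Pi$ be the orthogonal projection onto the span of the $\phi_s$, and let $\Pi_{ab}$ be the orthogonal projection onto the line through $\phi_a+\dots+\phi_b$. The last identity shows that
\[
J_k:=\frac{\Pi J\Pi+\ep_k\Pi}{1+\ep_k}=\sum_{a\leq b}\mu_{ab}\Pi_{ab},\qquad
\mu_{ab}:=\frac{(b-a+1)(\nu_{ab}+\ep_k\one_{\{a=b\}})}{1+\ep_k}\geq0 .
\]
By compactness, $J_k\to J$ in norm.

Let $h_s$ be the value of $1-J_k1=\Pi D1/(1+\ep_k)$ on the $s$th cell, and put $h_0:=0$. By (ii), the numbers $\mu_{a\infty}:=h_a-h_{a-1}$ are nonnegative. Set $\Pi_{a\infty}:=0$. Allowing $b=\infty$, we now have
\[
\sum_{a\leq s\leq b}\mu_{ab}=1,\qquad 1\leq s\leq k .
\]
Thus the blocks $[a,b]$ starting at $1$ have total weight one. Subtracting consecutive equations shows that, for $s<k$, the blocks ending at $s$ have the same total weight as those starting at $s+1$. In other words, $\mu$ is a unit flow on the acyclic graph with edges $a\to b+1$, from the vertex $1$ to the vertices $k+1$ and $\infty$. Such a flow is a convex combination of paths. Along one path, the $\Pi_{ab}$ add up to $P_Z$, where $Z$ consists of the finite endpoints $b/k$. Hence $J_k$ is a convex combination of projections $P_Z$.

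\smallskip\noindent
(iii)$\Rightarrow$(i). Approximating the weights by rational numbers, we find that $D$ is a norm limit of averages $\frac1N\sum_i(I-P_{Z_i})$. Give the $i$th agent the holding cost $M\sum_{t\in Z_i}(X^i_t)^2$. By the computation in Proposition~\ref{prop-impact}, the resulting form $K_M$ satisfies
\[
(I+\sK_M)^{-1}=\frac1N\sum_{i=1}^N\Bigl(I+M\sum_{t\in Z_i}\one_{[0,t]}\otimes\one_{[0,t]}\Bigr)^{-1}\longrightarrow\frac1N\sum_{i=1}^N(I-P_{Z_i})
\]
in norm as $M\to\infty$. Inversion is norm continuous at the invertible operator $D$. So $K$ is a norm limit of such forms, and Lemma~\ref{lem-dates} applies.
\end{proof}

\begin{corollary}
Let $K$ satisfy the equivalent conditions of Theorem~\ref{th-single}. Then its cheapest buying program has a nonnegative and nondecreasing speed. If moreover $K=K_G$ with $G$ integrable and nonincreasing, then $G$ is constant on $(0,1)$.
\end{corollary}
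\begin{proof}
The first claim follows from \eqref{eq-cheapest}. If $K=K_G$, then $D$ commutes with the reflection $t\mapsto1-t$. Thus $D1$ is symmetric and nondecreasing, and hence a nonzero constant. It follows that $(\sK1)_t=\int_0^tG+\int_0^{1-t}G$ is constant, so $G(t)=G(1-t)$ almost everywhere. A nonincreasing function with this property is constant on $(0,1)$.
\end{proof}

\begin{remark}[on the remaining cases]
Theorem~\ref{th-necessary} also applies when $n=m\geq2$, and when $n=1$ with risk aversions subject to aggregate noise. We do not determine the closure in these two cases.
\end{remark}

\section{Markets with a time-dependent trading fee}
The assumptions of \cite{FT3} allow the fee to depend on time. We show that this removes the restriction \eqref{eq-L}, and we now allow random strategies. Put $\mathbb H:=\mathbb H^2(\ol{\mathbb F}^0;\R^m)$. Consider a market whose coefficients depend only on time and the common noise. For $\beta\in\mathbb H$, let $\cI^{(m)}\beta\in\mathbb H$ denote the first $m$ coordinates of $\cI(\beta,0)$. If the fee on these securities is $\lambda I$, then $\cI^{(m)}$ is bounded and self-adjoint with $\cI^{(m)}\geq\lambda I$, by Proposition~\ref{prop-impact}. The next theorem is the converse, up to strong limits.

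\begin{theorem}\label{th-universal}
Let $\lambda>0$, and let $A$ be a bounded self-adjoint operator on $\mathbb H$ with $A\geq\lambda I$. There is a sequence of finite markets with $2m+1$ securities such that $\cI^{(m)}\beta\to A\beta$ in $\mathbb H$ for every $\beta\in\mathbb H$. Their coefficients depend only on time and the common noise. Their fee matrices equal $\lambda I$, except for the diagonal entry of one untraded security, which is a deterministic function of time with two values.
\end{theorem}
\begin{proof}
By scaling, we take $\lambda=1$. Put $\sK:=A-I$ and $M:=\|\sK\|+1$. Since $\mathbb H$ is separable, strong convergence is metrizable on the self-adjoint operators between $0$ and $(M+1)I$. All our approximations stay in this set, so they can be performed one after another.

\medskip\noindent
{\bf First step}: reduction. For $0<\eta\leq1$, we have $(\sK+\eta I)^{-1}=M^{-1}I+B$ with $B\geq0$. If $(\psi_j)$ is an orthonormal basis, $B$ is the strong limit of the sums $\sum_{j\leq k}b_j\otimes b_j$ with $b_j=B^{1/2}\psi_j$. After a change of the $k$th sum by at most $1/k$ in norm, we may assume that the processes $b_j$ are bounded and vanish on a deterministic neighborhood of $t=0$. Inversion preserves strong convergence of operators bounded below by $M^{-1}I$. It therefore suffices to treat $\sK=(M^{-1}I+\sum_{j\leq k}b_j\otimes b_j)^{-1}$ with such $b_j$. In this case,
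\begin{equation}
(\beta,\sK\beta)=\min_{\zeta\in\R^k}\Bigl\{|\zeta|^2+M\Bigl\|\beta-\sum_j\zeta_jb_j\Bigr\|_2^2\Bigr\}.
\label{eq-target}
\end{equation}

\noindent
{\bf Second step}: the market. Put $\phi^j:=\int_0^\cdot b_j(t)dt$. Take $N=k+2$, and choose $v_0,\dots,v_k\in\R^N$ with $\m(v_j)=0$ and $\m(v_jv_l)=\one_{\{j=l\}}$. Split a position as $X=(X',X'',X''')\in\R^m\times\R\times\R^m$. Let $\ep>0$ be so small that all $b_j$ vanish on $[0,\ep]$. The fee on $X''$ is $\ep$ on $[0,\ep]$ and $1/\ep$ afterwards. For each agent, define
\[
Y_t:=(1-M^{-1/2}v_0)X'_t-\sum_{j=1}^kv_j\phi^j_tX''_t ,
\]
and choose the risk aversions so that
\[
\Gamma(X)=\E\,\m\Bigl[\int_0^1\bigl(\ep^{-1}|Y_t+\ep^{-1}X'''_t|^2+\ep|X_t|^2\bigr)dt+\ep|X_1|^2\Bigr].
\]
They are bounded and uniformly positive definite. They are also functions of $(\phi^j_t)_{j\leq k}$, which can be encoded in a bounded common factor $c^0_t$ by a Borel isomorphism. So Assumption (Market) holds. Write $\sK_\ep:=\cI^{(m)}-I$. Its quadratic form is \eqref{eq-primal}, where we may restrict $z$ to be $\ol{\mathbb F}^0$-adapted by Remark~\ref{rem-noise}. For $X=x+z$ with $\m(z)=0$, we have
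\begin{equation}
\m(Y+\ep^{-1}X''')=\m(Y)=x-M^{-1/2}\m(v_0z')-\sum_j\phi^j\,\m(v_jz'').
\label{eq-meanY}
\end{equation}

\noindent
{\bf Third step}: convergence. Let $\zeta$ attain \eqref{eq-target}, so that $|\zeta|^2\leq M\|\beta\|_2^2$. Take
\[
z':=M^{1/2}v_0\Bigl(x-\sum_j\zeta_j\phi^j\Bigr),\qquad z''_t:=\min(t/\ep,1)\sum_j\zeta_jv_j,\qquad z''':=-\ep Y .
\]
Because $\phi^j=0$ on $[0,\ep]$, the process $Y$ does not depend on $\ep$, and $\|\dot Y\|_2\leq C\|\beta\|_2$. By the second equality in \eqref{eq-meanY}, $\m(Y)=0$. Thus $z$ is admissible in \eqref{eq-primal}. The fees on $z'$ and $z''$ add up to \eqref{eq-target}, and all other terms are at most $C\ep\|\beta\|_2^2$. Hence
\begin{equation}
\sK_\ep\leq\sK+C\ep I .
\label{eq-upper}
\end{equation}

Conversely, fix $\beta$ and let $z$ attain \eqref{eq-primal}. Put $y^\ep:=M^{-1/2}\m(v_0z')$ and $\zeta^\ep_j(t):=\m(v_jz''_t)$. The Bessel and Cauchy--Schwarz inequalities give
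\[
M\|\dot y^\ep\|_2^2+\E|\zeta^\ep(\ep)|^2\leq(\beta,\sK_\ep\beta)\leq C,\qquad
\E\sup_{t\geq\ep}|\zeta^\ep(t)-\zeta^\ep(\ep)|^2\leq C\ep .
\]
Together with \eqref{eq-meanY} and Jensen's inequality, this yields
\[
\Bigl\|x-y^\ep-\sum_j\zeta^\ep_j(\ep)\phi^j\Bigr\|_2^2\leq C\ep .
\]
Take a sequence $\ep\to0$ along which $(\beta,\sK_\ep\beta)$ tends to its lower limit, $\dot y^\ep$ converges weakly to some $\dot y$, and $\zeta^\ep(\ep)$ converges weakly to some $\zeta$. Then $\zeta$ is measurable with respect to the common noise up to any positive time. By Blumenthal's zero-one law, it is deterministic. The last estimate gives $\dot y=\beta-\sum_j\zeta_jb_j$. By weak lower semicontinuity and \eqref{eq-target},
\[
\liminf_{\ep\to0}(\beta,\sK_\ep\beta)\geq M\|\dot y\|_2^2+|\zeta|^2\geq(\beta,\sK\beta).
\]
By \eqref{eq-upper}, the operators $\sK+C\ep I-\sK_\ep$ are nonnegative and uniformly bounded. Their quadratic forms tend to zero pointwise, so they tend to zero strongly.
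\end{proof}

\begin{remark}[on the condition $\delta=0$]
All the constructions remain valid for $\delta\in(0,1)$. Indeed, the mark-to-market term only replaces $\vp_t$ by $\vp_t-\delta\,\E[\vp_1|\cF_t]$ in the problem of each minor agent, and the terminal price in \cite{FT3} is $\vp_1=-\m(\partial_x\ol g(\cX_1))/(1-\delta)$. In our markets all agents have $c^g_i=\eta I$ with $\eta$ arbitrarily small. Thus Assumption (Minor-B) of \cite{FT3} holds, and the impact changes by $\frac{\delta\eta}{1-\delta}\E[x_1|\cF_t]$, which is of order $\eta$ in operator norm. The necessary conditions in Theorems~\ref{th-necessary} and \ref{th-single}, and the exclusions derived from them, are claimed only for $\delta=0$.
\end{remark}

\appendix
\section{An inequality for fractional integrals}
Fix $a\in(0,1)$. For $\phi\in L^2(0,\infty)$, the function $(\sT\phi)_t:=\int_0^t(t-s)^{-a}\phi_sds$ is locally square integrable. The convolution of $t_+^{-a}$ with $t_+^{a-1}$ is a positive constant on $(0,\infty)$, so $\sT$ is injective. Let $\cG$ be its range, with the Hilbert norm $\|\sT\phi\|_\cG:=\|\phi\|_2$. For a bounded function $f$ with bounded support, put $(\sT^*f)_s:=\int_s^\infty(t-s)^{-a}f_tdt$. Then $\int_0^\infty f\,\sT\phi\,dt=(\sT^*f,\phi)$.

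\begin{lemma}\label{lem-fourier}
Let $x\in\cH_1$ be extended by $x_1$ after time $1$. If $N_a(x)<\infty$, then $x\in\cG$ and $\|x\|_\cG^2=c_aN_a(x)$, where $c_a>0$ depends only on $a$.
\end{lemma}
\begin{proof}
Put $\phi:=t_+^{a-1}*\dot x$. Then $\sT\phi$ is a fixed positive multiple of $x$. The Fourier transform of $e^{-\eta t}t_+^{a-1}$ is a fixed multiple of $(\eta+\mathrm i\omega)^{-a}$, whose modulus is at most $|\omega|^{-a}$. By Plancherel's theorem and dominated convergence, $(e^{-\eta t}t_+^{a-1})*\dot x$ converges in $L^2$ as $\eta\downarrow0$. The limit is $\phi$, and its squared norm is a fixed multiple of $N_a(x)$.
\end{proof}

We extend $\cL$ to families of functions on $(0,\infty)$ by the same formula, so that the result vanishes after time $1$.

\begin{lemma}\label{lem-fractional}
There is a constant $C_a$ with the following property. Let $\mathbf x\in L^2(0,1;\cG)$, and let $F\in H^1(0,1)$ satisfy $F_1=0$ and be extended by zero. Then $y:=\cL\mathbf x+t^{1-a}F$ belongs to $\cG$, and
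\[
\|y\|_\cG^2\leq\int_0^1\|x^u\|_\cG^2du+C_a\|\dot F\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $f$ be bounded with bounded support in $[0,\infty)$. Then $\|\sT^*f\|_2^2=\iint R(s,t)f_sf_t\,ds\,dt$, where $R$ is symmetric and, for $s<t$,
\[
R(s,t)=\int_0^s(s-r)^{-a}(t-r)^{-a}dr=s^{1-a}t^{-a}\int_0^1(1-v)^{-a}(1-vs/t)^{-a}dv .
\]
Expanding the last factor in a power series, we obtain coefficients $b_k>0$ such that
\[
(s\vee t)R(s,t)=(st)^{1-a}\sum_{k\geq0}b_ke^{-k|\log s-\log t|}.
\]
Each exponential is a positive semidefinite kernel. Denote its quadratic form by $\mathcal E_k$. Put $f^w_t:=t^{1-a}f_t\one_{\{t<w\}}$, and note that
\[
1-\int_0^1\one_{\{s\vee t<u\}}du=\min(s\vee t,1)=(s\vee t)\int_1^\infty\one_{\{s\vee t<w\}}\frac{dw}{w^2}.
\]
Fubini's theorem, justified by replacing $f$ with $|f|$, now gives
\begin{equation}
\Delta(f):=\|\sT^*f\|_2^2-\int_0^1\|\sT^*(f\one_{[0,u)})\|_2^2du=\int_1^\infty\sum_{k\geq0}b_k\,\mathcal E_k(f^w)\frac{dw}{w^2}\geq0 .
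\label{eq-Delta}
\end{equation}

We have $\mathcal E_0(h)=(\int h)^2$. The kernel of $\mathcal E_1$ is the reproducing kernel for the squared norm $\frac12\int_0^\infty(H_t^2/t+t\dot H_t^2)dt$, which is half the squared $H^1(\R)$ norm in the variable $\log t$. Take $H_t:=(F_t-F_0)\min(1,2/t)$. Since $|F_t-F_0|^2\leq\min(t,1)\|\dot F\|_2^2$, both $F_0^2$ and the squared norm of $H$ are at most $C\|\dot F\|_2^2$. For $w\in[1,2]$, it follows that
\[
\Bigl(\int t^{1-a}f_tF_tdt\Bigr)^2=\Bigl(F_0\int f^w+\int f^wH\Bigr)^2\leq C\|\dot F\|_2^2\bigl(\mathcal E_0(f^w)+\mathcal E_1(f^w)\bigr).
\]
Integrating over $w\in[1,2]$ and using \eqref{eq-Delta}, we bound the left-hand side by $C_a\|\dot F\|_2^2\,\Delta(f)$. Therefore, by the Cauchy--Schwarz inequality,
\[
\begin{split}
\Bigl|\int fy\,dt\Bigr|&\leq\int_0^1\|\sT^*(f\one_{[0,u)})\|_2\,\|x^u\|_\cG\,du+\bigl(C_a\Delta(f)\bigr)^{1/2}\|\dot F\|_2\\
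&\leq\|\sT^*f\|_2\Bigl(\int_0^1\|x^u\|_\cG^2du+C_a\|\dot F\|_2^2\Bigr)^{1/2}.
\end{split}
\]
The Riesz representation theorem provides $\phi\in L^2(0,\infty)$, with norm at most the last factor, such that $\int fy\,dt=(\sT^*f,\phi)$ for all such $f$. This means that $y=\sT\phi$.
\end{proof}

\end{document}
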